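# Exact Delay-free Step-size Conditions for Asynchronous Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asynchronous DGD and DGD-ATC are known to tolerate unbounded delays, with step-sizes that use no delay information, when every local cost is strongly convex. This condition is only sufficient, and it excludes problems whose curvature comes from the network as a whole. This paper identifies the number that decides whether a step-size withstands all delays: the first-moment growth rate of gradient steps along a random walk on the network. For arbitrary quadratic costs, convergence under total asynchrony holds if and only if this rate is below one. For general smooth costs, the same rate separates local stability under all delays from instability under bounded delays. We also prove global linear convergence with nonconvex local costs, under an explicit delay-free step-size condition whose leading term is optimal up to a constant.

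## I. Introduction

In distributed optimization, the agents of a network minimize a common objective by exchanging messages with their neighbors. If all agents must finish one iteration before the next begins, the slowest sets the pace. Asynchronous methods remove this waiting, at the price of computing with outdated information.

Many asynchronous methods compensate for outdated information with a step-size that shrinks with a bound on the delays [5]–[7]. Such a bound is rarely available, which motivates *delay-free* step-sizes. These were obtained for star networks in [8]. For general networks, Wu, Liu, Magnússon, and Johansson [1] studied the decentralized gradient descent (DGD) [3] and its adapt-then-combine variant (DGD-ATC) [4]. They proved that if each local cost $f_i$ is strongly convex and $L_i$-smooth, both methods reach the fixed point of their synchronous versions under total asynchrony, provided that

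$$\alpha<2\min_i \frac{w_{ii}}{L_i}\ \ \text{(DGD)},\qquad \alpha<\frac{2}{\max_i L_i}\ \ \text{(DGD-ATC)}.\tag{1}$$

Here $\alpha$ is the step-size and $w_{ij}$ are the averaging weights. Their later work [2] adds regularizers and treats convex costs under bounded delays. Its results on total asynchrony and its linear rates still require every $f_i$ to be strongly convex.

These proofs need each local gradient step to be a contraction. They leave open which step-sizes really withstand all delays, and whether local convexity is needed. This paper addresses both questions without modifying the algorithms. It makes three contributions:

1. We define a growth rate $\gamma$ and prove convergence under total asynchrony when $\gamma<1$. This contains the result of [1]. For quadratic costs, convex or not, the condition is *necessary and sufficient*.
2. For twice continuously differentiable costs, we show that $\gamma$, evaluated at a fixed point, decides its stability outside borderline cases. When $\gamma>1$, *bounded* delays already cause instability.
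3. We prove global linear convergence when only the *average* cost is strongly convex, and under a weaker secant condition. The delay-free step-size bound is explicit, and its leading term is optimal up to a constant.

As in [1], the limit is the fixed point of the synchronous method, which is an approximate optimum.

Section II states the problem and bounds the optimality gap. Section III describes the asynchronous algorithms, and Section IV analyses them. Section V gives an example that shows sharpness, and Section VI concludes.

### Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\rho(\cdot)$ for the spectral radius, and $\Pi=\mathbf 1\mathbf 1^T/n$. For $\mathbf x=(x_1,\dots,x_n)$ with $x_i\in\mathbb R^d$, let $\|\mathbf x\|_\infty^b=\max_i\|x_i\|$. Sums of sets are Minkowski sums. A function is $L$-smooth if its gradient is $L$-Lipschitz.

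## II. Problem Formulation and Synchronous Distributed Algorithms

### A. Consensus Optimization

Let $\mathcal V=\{1,\dots,n\}$, $n\ge2$, be the nodes of a connected undirected graph. Node $i$ has neighbors $\mathcal N_i$ and a differentiable cost $f_i:\mathbb R^d\to\mathbb R$. Put $\bar{\mathcal N}_i=\mathcal N_i\cup\{i\}$. The goal is to minimize

$$f(x)=\frac1n\sum_{i\in\mathcal V}f_i(x).$$

We use two alternative descriptions of the costs. Neither requires any $f_i$ to be convex.

**Assumption 1.** For each $i$ there is a compact set $\mathcal H_i$ of symmetric matrices such that, for all $x,y$, we have $\nabla f_i(x)-\nabla f_i(y)=H(x-y)$ for some $H\in\mathcal H_i$.

For a quadratic cost with Hessian $H_i$, we take $\mathcal H_i=\{H_i\}$. For a $\mu_i$-strongly convex and $L_i$-smooth cost, we can take

$$\mathcal H_i=\{H:\mu_iI\preceq H\preceq L_iI\}.\tag{2}$$

To see this, mollify $f_i$, average the Hessian over the segment $[x,y]$, and pass to a limit.

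**Assumption 2.** Each $f_i$ is $L$-smooth, and there are $z^\star\in\mathbb R^d$, $\mu>0$, and $r\in(0,\infty]$ such that:

1. $\langle\nabla f(x),x-z^\star\rangle\ge\mu\|x-z^\star\|^2$ for all $x$.
2. For some symmetric $Q_i$ with $\frac1n\sum_iQ_i\succeq\frac\mu2I$, each $f_i(x)-\frac12x^TQ_ix$ is convex on $\{x:\|x-z^\star\|\le r\}$.

Part 1 holds if $f$ is $\mu$-strongly convex. It implies that $z^\star$ is the unique optimum and that $\mu\le L$. Part 2 is a regularity condition. It follows from part 1, for some $r>0$, whenever the $f_i$ are $C^2$ near $z^\star$: take $Q_i=\nabla^2f_i(z^\star)-\frac\mu2I$. For quadratic costs, $r=\infty$. In the setting of [1], both parts hold with $\mu=\frac1n\sum_i\mu_i$ and $r=\infty$.

### B. DGD and DGD-ATC

Let $W=(w_{ij})$ be symmetric and stochastic, with $w_{ij}>0$ exactly when $j\in\bar{\mathcal N}_i$. Both methods have the form $\mathbf x^{k+1}=\mathrm T(\mathbf x^k)$, where $\alpha>0$ and

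$$\mathrm T_i(\mathbf x)=\sum_{j\in\bar{\mathcal N}_i}w_{ij}\big(x_j-\alpha\theta_{ij}\nabla f_j(x_j)\big).$$

For DGD, $\theta_{ii}=1/w_{ii}$ and $\theta_{ij}=0$ for $j\ne i$. For DGD-ATC, $\theta_{ij}=1$. Thus $\Theta=(w_{ij}\theta_{ij})$ equals $I$ or $W$, respectively. Moreover $\sum_jw_{ij}\theta_{ij}^2\le\omega$, where $\omega=1/\min_iw_{ii}$ for DGD and $\omega=1$ for DGD-ATC.

### C. Optimality Gap

The matrix $Z=\sum_{t\ge0}(W^t-\Pi)$ satisfies $(I-W)Z=I-\Pi$. Define

$$\tau=\max_i\sum_j|Z_{ij}|,\quad N=\lceil\max\{\tau,\omega\}\rceil,\quad\kappa=\frac L\mu,\quad\zeta=\max_i\|\nabla f_i(z^\star)\|.$$

The number $\tau$ measures the mixing time of $W$. With $\beta=\|W-\Pi\|<1$, each row of $W^t-\Pi$ has $\ell_1$ norm at most $\min\{2,\sqrt n\beta^t\}$, so $\tau\le(3+\ln n)/(1-\beta)$. Under Assumption 2 we use the condition

$$\alpha\le\min\Big\{\frac{\mu}{80NL^2},\ \frac{r}{12\kappa^2\tau\zeta}\Big\},\tag{3}$$

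whose second term is absent if $r=\infty$ or $\zeta=0$.

**Lemma 1.** *Under Assumption 2 and (3), $\mathrm T$ has a fixed point $\mathbf x^\star$ with $\|x_i^\star-z^\star\|\le4\alpha\kappa\tau\zeta$ for all $i$, and*

$$\frac1n\sum_j\langle\nabla f_j(x_j^\star+e)-\nabla f_j(x_j^\star),e\rangle\ge\frac\mu2\|e\|^2\quad\forall e\in\mathbb R^d.\tag{4}$$

The proof is in Appendix A.

## III. Asynchronous Distributed Algorithms

We use the algorithms and the model of [1]. Each node stores the last message received from each neighbor. When activated, it updates with these messages and broadcasts a new one, which is $x_i$ in DGD and $x_i-\alpha\nabla f_i(x_i)$ in DGD-ATC. If $\mathcal K_i\subseteq\mathbb N_0$ is the set of iterations at which node $i$ updates, then

$$x_i^{k+1}=\begin{cases}\sum_{j\in\bar{\mathcal N}_i}w_{ij}\big(x_j^{s_{ij}^k}-\alpha\theta_{ij}\nabla f_j(x_j^{s_{ij}^k})\big),&k\in\mathcal K_i,\\ x_i^k,&\text{otherwise},\end{cases}\tag{5}$$

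where $0\le s_{ij}^k\le k$ and $s_{ii}^k=k$. We call the collection $(\mathcal K_i,s_{ij}^k)$ a *schedule*.

To state rates for all schedules at once, we measure progress by the *depth* of an iterate. Put $m_i^0=0$. For $k\in\mathcal K_i$ put $m_i^{k+1}=1+\min_{j\in\bar{\mathcal N}_i}m_j^{s_{ij}^k}$, and otherwise put $m_i^{k+1}=m_i^k$. Let $m^k=\min_im_i^k$. A synchronous run has $m^k=k$.

## IV. Convergence Analysis

We consider the two models of asynchrony in [9], beginning with the weaker assumption.

**Assumption 3 (total asynchrony).** Every $\mathcal K_i$ is infinite, and $s_{ij}^k\to\infty$ as $k\to\infty$ in $\mathcal K_i$, for all $i$ and $j\in\mathcal N_i$.

Under this assumption $m^k\to\infty$. Indeed, suppose all depths are at least $m$ from some iteration on. Eventually only such iterates are read, and once every node has updated again, all depths stay at least $m+1$.

We call $\alpha$ **safe** if $\mathrm T$ has a unique fixed point and (5) converges to it from every $\mathbf x^0$, under every schedule satisfying Assumption 3.

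### A. An Exact Step-size Criterion

For a tuple $h=(h_1,\dots,h_n)$ of seminorms on $\mathbb R^d$, define another such tuple by

$$(\mathcal Rh)_i(u)=\sum_{j\in\bar{\mathcal N}_i}w_{ij}\max_{H\in\mathcal H_j}h_j\big((I-\alpha\theta_{ij}H)u\big).$$

With $h_i^\circ(u)=\|u\|$, put

$$p_m=\max_i\max_{\|u\|=1}(\mathcal R^mh^\circ)_i(u),\qquad\gamma=\lim_{m\to\infty}p_m^{1/m}.$$

Since $\mathcal R$ is monotone and positively homogeneous, $p_{m+l}\le p_mp_l$. Hence the limit exists, and $\gamma<1$ exactly when $p_m<1$ for some $m$.

For DGD-ATC with quadratic costs,

$$(\mathcal R^mh^\circ)_i(u)=\mathbb E\,\|(I-\alpha H_{i_m})\cdots(I-\alpha H_{i_1})u\|,$$

where $i,i_1,i_2,\dots$ is the random walk with transition matrix $W$. So $\gamma$ is the first-moment growth rate of a perturbation in the random-walk incremental gradient method [17].

**Theorem 1 (total asynchrony).** *For either method:*

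1. *Suppose that Assumption 1 holds and $\gamma<1$. Then $\mathrm T$ has a unique fixed point $\mathbf x^\star$. For each $\lambda\in(\gamma,1)$ there is a constant $C$ such that, for all schedules and initial points,*
$$\|\mathbf x^k-\mathbf x^\star\|_\infty^b\le C\lambda^{m^k}\|\mathbf x^0-\mathbf x^\star\|_\infty^b.\tag{6}$$
*In particular, $\alpha$ is safe.*
2. *If the costs are quadratic and $\mathcal H_i=\{H_i\}$, then $\alpha$ is safe if and only if $\gamma<1$.*

The proof is in Appendix B. When only scalar curvature bounds are known, the criterion takes a classical form.

**Corollary 1.** *Let $\mu_i\le L_i$ be real numbers of any sign, and put*
$$M_{ij}=w_{ij}\max\{|1-\alpha\theta_{ij}\mu_j|,\,|1-\alpha\theta_{ij}L_j|\}.$$
*Then $\alpha$ is safe for all costs satisfying Assumption 1 with (2) if and only if $\rho(M)<1$.*

*Proof.* The map $\mathcal R$ sends $(c_i\|\cdot\|)_i$ to $((Mc)_i\|\cdot\|)_i$, so $\gamma=\rho(M)$. For fixed $j$, all nonzero $\theta_{ij}$ are equal. Hence one choice $H_j\in\{\mu_jI,L_jI\}$ attains every maximum in column $j$, and these quadratic costs have the same $\gamma$. Apply Theorem 1. ∎

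Under the hypotheses of [1], $M\le W$ entrywise and $M\ne W$. Since $W$ is irreducible, $\rho(M)<1$, which recovers [1, Theorem 1]. The same argument works at the endpoint of (1), unless all nodes attain the extremum there. Apart from that case, the safe range extends strictly beyond (1).

The next theorem shows that the criterion is tied neither to quadratic costs nor to unbounded delays.

**Assumption 4 (partial asynchrony).** There are integers $B,D\ge0$ such that each $\mathcal K_i$ meets every set $\{k,\dots,k+B\}$, and $s_{ij}^k\ge k-D$ for all $k\in\mathcal K_i$ and $j\in\mathcal N_i$.

In this case each step of the argument after Assumption 3 takes at most $B+D+1$ iterations. Therefore

$$m^k\ge\lfloor k/(B+D+1)\rfloor,\tag{7}$$

and (6) is a linear rate in $k$.

**Theorem 2 (partial asynchrony and non-quadratic costs).** *Let $\mathbf x^\star$ be a fixed point of $\mathrm T$, and let each $f_i$ be $C^2$ near $x_i^\star$. Compute $\gamma$ from $\mathcal H_i=\{\nabla^2f_i(x_i^\star)\}$, and let $A=(A_{ij})$ be the Jacobian of $\mathrm T$ at $\mathbf x^\star$.*

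1. *If $\gamma<\lambda<1$, then (6) holds for all schedules and all $\mathbf x^0$ in a neighborhood of $\mathbf x^\star$. Neither the neighborhood nor $C$ depends on the schedule.*
2. *Suppose that $\gamma>1$, that $I-A$ is nonsingular, and that $\max_i\|A_{ii}\|\ne1$. Then there are a schedule satisfying Assumption 4 and an $\varepsilon_0>0$ such that $\sup_k\|\mathbf x^k-\mathbf x^\star\|_\infty^b\ge\varepsilon_0$ for initial points arbitrarily close to $\mathbf x^\star$. For quadratic costs, the error grows exponentially.*

The proof is in Appendix C.

### B. Explicit Step-sizes without Local Convexity

Theorem 2 is local, and $\gamma$ has no closed form in general. The following result is global and explicit.

**Theorem 3 (nonconvex local costs).** *Suppose that Assumption 2 and (3) hold. Then the fixed point $\mathbf x^\star$ of Lemma 1 is unique. For either method, every schedule, and every $\mathbf x^0$,*

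$$\|\mathbf x^k-\mathbf x^\star\|_\infty^b\le1.1\exp\Big(-\frac{\alpha\mu}{5}m^k\Big)\|\mathbf x^0-\mathbf x^\star\|_\infty^b.$$

*In particular, $\alpha$ is safe, and by (7) the convergence is linear under Assumption 4.*

The proof is in Appendix D. The rate depends on the curvature $\mu$ of the average cost, whereas the rate in [1] depends on the smallest local curvature. The proof traces an iterate backwards through the iterates that produced it. Whatever the schedule, the nodes met along the way form a random walk with transition matrix $W$. A schedule therefore cannot give extra weight to the nodes with negative curvature.

### C. Comparison with Related Methods

***Delay-free step-sizes.*** The closest results are [1], [2]. Theorems 1 and 3 remove their strong convexity requirement on the local costs, and Theorems 1 and 2 supply converses. The nonsmooth regularizers of [2] are not covered here.

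***Delay-dependent step-sizes.*** The methods in [5], [6] reach the exact optimum, and [6], [7] allow nonconvex objectives. They assume bounded delays and use the bound to set the step-size.

***General asynchronous iterations.*** For scalar blocks, Chazan and Miranker [10] proved that $\rho(|A|)<1$ is necessary and sufficient, and [11] strengthened the necessity part. Corollary 1 is of this type. That contraction in a block-maximum norm is sufficient is also classical [9], [12], [13], and part 1 of Theorem 1 applies this principle with adapted norms. For quadratic costs, $\gamma$ is a Markov-chain version of the $1$-radius of a matrix family [14], whose description by Minkowski sums is due to Protasov [15]. To our knowledge, the converses for non-commuting blocks are new. They hold even though no node ever uses a delayed copy of its own iterate.

***Synchronous DGD with nonconvex local costs.*** Choi and Kim [18] prove convergence to a neighborhood of the optimum for step-sizes of order $\mu(1-\beta)/L^2$; see also [19]. The first term of (3) has this order, apart from $\ln n$ and $\omega$, under arbitrary delays. Its proof borrows the Poisson-equation technique of stochastic approximation [20].

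## V. A Worked Example

Take $n=4$, $d=2$, and $W=(1-p)I+p\Pi$ with $0<p\le1$. Let $L\ge6\mu$, $\sigma=L-\mu$, and $f_j(x)=\frac12x^T(\mu I+\sigma R_j)x$, where

$$R_1=-R_3=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad R_2=-R_4=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

Every $f_j$ is $L$-smooth and nonconvex, while $f(x)=\frac\mu2\|x\|^2$. Assumption 2 holds with $r=\infty$. The scalar test of Corollary 1 fails for every $\alpha>0$, because all row sums of $M$ exceed one.

**Proposition 1.**

1. *For each integer $N_0\ge3$, the choice $p=3/(2N_0)$ gives $N=N_0$. For either method, no $\alpha\ge6\mu/(NL^2)$ is then safe.*
2. *For $p=1$, the synchronous DGD-ATC converges for all $\alpha<2/\mu$. For the asynchronous DGD-ATC, $\gamma<1$ if $\alpha<2\mu/(\mu^2+\sigma^2)$, and $\gamma>1$ if $\alpha>4\mu/\sigma^2$. With $\alpha=1/L$, it diverges exponentially under some schedule with bounded delays.*

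The proof is in Appendix E. Part 1 shows that the first term of (3) is optimal in $\mu$, $L$, and $N$, up to a constant. Part 2 shows that asynchrony can shrink the admissible step-size range of a fixed problem by a factor of order $\kappa^2$, even on a complete graph.

## VI. Conclusion

A first-moment growth rate determines the delay-free step-sizes of the asynchronous DGD and DGD-ATC. The characterization is exact and global for quadratic costs. For $C^2$ costs it is local and exact outside borderline cases. Local convexity is not needed for global linear convergence.

Two questions remain open. Our destabilizing schedules reuse old iterates out of order, as Assumptions 3 and 4 permit, so in-order channels may admit larger step-sizes. We also do not know whether the second term of (3) is sharp.

## Appendix

### A. Proof of Lemma 1

If $\zeta=0$, take $x_i^\star=z^\star$. Otherwise put $c=2\alpha\tau\zeta$, and consider pairs $(y,\mathbf u)$ with $\|y-z^\star\|\le\kappa c$ and $\|\mathbf u\|_\infty^b\le c$. Write $x_j=y+u_j$ and $v=\frac1n\sum_j\nabla f_j(x_j)$. By (3), $\|\nabla f_j(x_j)\|\le\zeta+2\kappa Lc\le2\zeta$. Hence the continuous map

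$$y\mapsto\operatorname{Proj}(y-v),\qquad u_i\mapsto-\alpha\sum_j(Z\Theta)_{ij}\nabla f_j(x_j)$$

preserves this set of pairs, where $\operatorname{Proj}$ projects onto the ball $\|y-z^\star\|\le\kappa c$. Brouwer's theorem gives a fixed pair.

If $y$ is interior to the ball, then $v=0$. Otherwise $v=-t(y-z^\star)$ for some $t\ge0$, while
$$\langle v,y-z^\star\rangle\ge\mu\kappa^2c^2-L\kappa c^2=0.$$
So again $v=0$. Since $(I-W)Z\Theta=\Theta-\Pi$, we obtain
$$x_i-\sum_jw_{ij}x_j=-\alpha\sum_j\Theta_{ij}\nabla f_j(x_j).$$
Thus $\mathbf x^\star=\mathbf x$ is a fixed point of $\mathrm T$. It satisfies $\sum_j\nabla f_j(x_j^\star)=0$ and $\delta:=\max_j\|x_j^\star-z^\star\|\le4\alpha\kappa\tau\zeta$.

If $\|e\|\ge2\kappa\delta$, the left side of (4) is at least
$$\langle\nabla f(z^\star+e),e\rangle-L\delta\|e\|\ge\tfrac\mu2\|e\|^2.$$
Otherwise all points $x_j^\star$ and $x_j^\star+e$ lie within $3\kappa\delta\le r$ of $z^\star$, and (4) follows from part 2 of Assumption 2. ∎

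### B. Proof of Theorem 1

**Step 1: sufficiency.** Choose $m\ge1$ with $p_m\le\lambda^m$, and put $h=\sum_{t=0}^{m-1}\lambda^{-t}\mathcal R^th^\circ$. Each $h_i$ is a norm. Since $\mathcal R$ is subadditive,

$$\mathcal Rh\le\lambda\big(h-h^\circ+\lambda^{-m}\mathcal R^mh^\circ\big)\le\lambda h.$$

Let $|\cdot|_i$ be the dual norm of $h_i$. Given $\mathbf x,\mathbf y$, Assumption 1 provides $H_j\in\mathcal H_j$ with

$$\langle u,\mathrm T_i(\mathbf x)-\mathrm T_i(\mathbf y)\rangle=\sum_jw_{ij}\langle(I-\alpha\theta_{ij}H_j)u,x_j-y_j\rangle\le(\mathcal Rh)_i(u)\max_{j\in\bar{\mathcal N}_i}|x_j-y_j|_j.$$

Therefore

$$|\mathrm T_i(\mathbf x)-\mathrm T_i(\mathbf y)|_i\le\lambda\max_{j\in\bar{\mathcal N}_i}|x_j-y_j|_j.\tag{8}$$

Banach's theorem gives a unique fixed point. Induction on $k$ gives $|x_i^k-x_i^\star|_i\le\lambda^{m_i^k}\max_j|x_j^0-x_j^\star|_j$, and equivalence of norms gives (6).

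For the converse, let the costs be quadratic and $\gamma\ge1$. Put $A_{ij}=w_{ij}(I-\alpha\theta_{ij}H_j)$, which is symmetric. If $I-A$ is singular, there is no unique fixed point and $\alpha$ is not safe. Otherwise the errors $e_i=x_i-x_i^\star$ are updated by

$$e_i\leftarrow A_{ii}e_i+\sum_{j\in\mathcal N_i}A_{ij}e_j^{s_{ij}^k}.\tag{9}$$

Let $q=\max_i\|A_{ii}\|$.

**Step 2: the case $q\ge1$.** Take $i$ and a unit vector $u$ with $A_{ii}u=\nu u$ and $|\nu|\ge1$. Use rounds without delays, in which every other node updates once and then node $i$ updates $t\ge1$ times. During these $t$ updates, $y=\langle u,e_i\rangle$ obeys $y\leftarrow\nu y+c$ with a constant $c$. Every orbit of this recursion is periodic or unbounded. So in each round we can choose $t$ such that $|y|$ ends no smaller than it began. Starting from $y\ne0$, the errors do not tend to zero.

**Step 3: two lemmas for the case $q<1$.** For a tuple $S=(S_1,\dots,S_n)$ of nonempty compact sets, define the compact sets

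$$\mathcal F(S)_i=\sum_{t\ge0}\sum_{j\in\mathcal N_i}A_{ii}^tA_{ij}S_j.$$

The map $\mathcal F$ is Lipschitz in the Hausdorff distance. As (9) is linear, its values may be taken to be vectors or matrices with $d$ rows. The following lemma covers both.

**Lemma 2.** *Suppose each node $j$ has produced a finite nonempty set $S_j$ of values, and let $\eta>0$. There is a finite continuation of the schedule, called a stage, in which only elements of the $S_j$ are read from neighbors, and each node $i$ produces a finite set within Hausdorff distance $\eta$ of $\mathcal F(S)_i$. Its last value can be placed within $\eta$ of any prescribed element of $\mathcal F(S)_i$.*

*Proof.* Fix $J\ge1$. For each array $a_{j,t}\in S_j$, with $j\in\mathcal N_i$ and $0\le t<J$, let node $i$ update $J$ times. It reads $a_{j,J-1}$ first and $a_{j,0}$ last. Record the result, which is

$$A_{ii}^Jz+\sum_{t<J}\sum_{j\in\mathcal N_i}A_{ii}^tA_{ij}a_{j,t},$$

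where $z$ is the value of node $i$ before these updates. Since $q<1$, all values in the stage are bounded independently of $J$. The first term and the omitted tail of the series are therefore $O(q^J)$, uniformly in the array. Take $J$ large, and end with the array that truncates the prescribed element. ∎

Let $\mathcal C$ be the space of continuous real functions on $\mathcal V\times\{u:\|u\|=1\}$ with the supremum norm. Extend its elements to all $u$ by positive homogeneity, so that $h^\circ$ is the constant $1$. Define positive linear operators on $\mathcal C$ by

$$(\mathcal Dh)_i(u)=h_i(A_{ii}u),\qquad(\mathcal Oh)_i(u)=\sum_{j\in\mathcal N_i}h_j(A_{ij}u),\qquad\mathcal E=\sum_{t\ge0}\mathcal D^t\mathcal O.$$

Here $\|\mathcal D\|\le q<1$, and $\mathcal D+\mathcal O$ extends $\mathcal R$. The *width* of $S$ is the function $h_i(u)=\max_{a,a'\in S_i}\langle u,a-a'\rangle$. Widths add under Minkowski sums, so the width of $\mathcal F(S)$ is $\mathcal Eh$.

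**Lemma 3.** *If $\gamma\ge1$, there is a positive linear functional $\Lambda$ on $\mathcal C$ with $\Lambda(1)=1$ and $\Lambda(\mathcal Eh)\ge\gamma\Lambda(h)$ for all $h\ge0$.*

*Proof.* Suppose that $\gamma h-\mathcal Eh$ is strictly positive for some $h\ge0$. For small $\eta>0$, the function $h'=\mathcal Eh+\eta(I-\mathcal D)^{-1}1$ satisfies $\eta\le h'\le\gamma h$. Since $\gamma\ge1$,

$$h'=\mathcal Dh'+\mathcal Oh+\eta\ge\gamma^{-1}\mathcal Rh'+\eta.$$

Hence $\mathcal Rh'\le c\gamma h'$ for some $c\in(0,1)$. This gives $p_m=O((c\gamma)^m)$, contradicting the definition of $\gamma$.

The convex cone $\{\gamma h-\mathcal Eh:h\ge0\}$ is thus disjoint from the open cone of strictly positive functions. The Hahn–Banach theorem gives a continuous linear functional that is nonpositive on the first cone and positive on the second. Normalize it. ∎

For $\boldsymbol\delta\in\mathbb R^{nd}$, let $|\boldsymbol\delta|_\Lambda$ be the value of $\Lambda$ at the function $(i,u)\mapsto|\langle u,\delta_i\rangle|$. This is a seminorm. It is not identically zero, because $\sum_l|u_l|\ge1$ on the unit sphere.

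**Step 4: a non-convergent schedule for $q<1$.** Choose $\boldsymbol\delta$ with $|\boldsymbol\delta|_\Lambda=1$. Start from $\mathbf e^0=(I-A)^{-1}\boldsymbol\delta$ and take one synchronous step. The sets $S_i^0=\{e_i^0,e_i^1\}$ have a width $h^0$ with $\Lambda(h^0)=1$.

Obtain $S^{m+1}$ from $S^m$ by Lemma 2 with tolerance $\eta_m$, where $\sum_m\eta_m\le1/4$. Every node updates in every stage and reads only neighbor values from the previous stage, so Assumption 3 holds. The widths satisfy $h^{m+1}\ge\mathcal Eh^m-2\eta_m$. Lemma 3 then gives $\Lambda(h^m)\ge1/2$ for all $m$. In every stage, therefore, some node produces two values at distance at least $1/2$. The iterates do not converge. ∎

### C. Proof of Theorem 2

For part 1, construct the norms of Appendix B from the Hessians at $\mathbf x^\star$ and some $\lambda'\in(\gamma,\lambda)$. By differentiability, (8) holds with $\mathbf y=\mathbf x^\star$ whenever $\max_j|x_j-x_j^\star|_j$ is small enough. The induction after (8) keeps all iterates in this region and gives (6).

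For part 2, we first study the linearized iteration (9). We will find a finite schedule that can be repeated periodically, with transition matrix $\Psi$, and an initial state $\mathbf c$ such that

$$\limsup_{l\to\infty}\|\Psi^l\mathbf c\|^{1/l}>1.\tag{10}$$

**Step 1: the case $q>1$.** Let $\|A_{ii}\|>1$. In one period, node $i$ updates $t$ times and every other node updates once. All neighbor values are read from the start of the period. Then

$$\operatorname{tr}\Psi=\operatorname{tr}A_{ii}^t+\sum_{j\ne i}\operatorname{tr}A_{jj},$$

which exceeds $nd$ for large even $t$. So $\rho(\Psi)>1$, and (10) holds for a suitable $\mathbf c=\mathbf e^0$.

**Step 2: the case $q<1$.** Take as state a pair $\mathbf c=(\mathbf a,\mathbf a')\in\mathbb R^{2nd}$, where $a_j$ is an earlier value of node $j$ and $a_j'$ is its current value. Let $S_j$ consist of the two matrices that map $\mathbf c$ to $a_j$ and to $a_j'$. Fix $m$ with $\gamma^m\ge2d$. Let $\mathcal M$ be the compact set of $2nd\times2nd$ matrices whose two block rows for node $i$ belong to $\mathcal F^m(S)_i$, for every $i$.

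By Lemma 2 and the continuity of $\mathcal F$, every element of $\mathcal M$ is a limit of transition matrices of finite schedules in which all nodes update. The same holds for finite products of such elements.

Let $\Psi'\in\mathcal M$ map $(\mathbf a,\mathbf a')$ to $(\mathbf b,\mathbf b')$. If $\mathbf a=\mathbf a'$, the sets $\mathcal F^m(S)_i\mathbf c=\mathcal F^m(S\mathbf c)_i$ are singletons, so $\mathbf b=\mathbf b'$. By linearity, $\mathbf b-\mathbf b'=P(\mathbf a-\mathbf a')$ for a matrix $P$ determined by $\Psi'$. These matrices form a bounded set $\mathcal P$.

We claim that for each $\boldsymbol\delta=\mathbf a-\mathbf a'$ there is $P\in\mathcal P$ with $|P\boldsymbol\delta|_\Lambda\ge2|\boldsymbol\delta|_\Lambda$. Let $K_i$ be the set of differences of elements of $\mathcal F^m(S\mathbf c)_i$. Choose in $K_i$ a basis of its span with maximal volume, and pad it with zeros to obtain $\delta_i^{(1)},\dots,\delta_i^{(d)}\in K_i$. By Cramer's rule, every element of $K_i$ has coefficients in $[-1,1]$ in this basis. The width of $\mathcal F^m(S\mathbf c)$ at $(i,u)$ is therefore at most $\sum_l|\langle u,\delta_i^{(l)}\rangle|$. Lemma 3 gives

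$$\sum_{l=1}^d|\boldsymbol\delta^{(l)}|_\Lambda\ge\gamma^m|\boldsymbol\delta|_\Lambda\ge2d\,|\boldsymbol\delta|_\Lambda.$$

Each $\boldsymbol\delta^{(l)}$ equals $P\boldsymbol\delta$ for some $P\in\mathcal P$, which proves the claim.

The Berger–Wang theorem [16] states that, for a bounded set $\mathcal P$ of square matrices,

$$\lim_{l\to\infty}\sup_{P_t\in\mathcal P}\|P_l\cdots P_1\|^{1/l}=\limsup_{l\to\infty}\sup_{P_t\in\mathcal P}\rho(P_l\cdots P_1)^{1/l}.$$

By the claim, the left side is at least $2$. So some finite product $\bar P$ has $\rho(\bar P)>1$. Let $\bar\Psi$ be the corresponding product from $\mathcal M$. Choose a real $\boldsymbol\delta$ whose orbit under $\bar P$ grows exponentially, and put $\mathbf e^0=(I-A)^{-1}\boldsymbol\delta$. One synchronous step produces $\mathbf c=(\mathbf e^0,A\mathbf e^0)$, and (10) holds for $\bar\Psi$.

Property (10) is equivalent to the following: for some circle $|z|=\lambda>1$ containing no eigenvalue, the spectral projection of $\mathbf c$ for the eigenvalues outside the circle is nonzero. This persists under small perturbations of the matrix. Hence (10) holds for the transition matrix $\Psi$ of an actual finite schedule.

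**Step 3: the nonlinear iteration.** In both cases, every node updates in each period and reads only values from the current or previous period. So Assumption 4 holds. For quadratic costs, (10) completes the proof.

In general, one period maps a state $\mathbf z$ to $\Psi\mathbf z+o(\|\mathbf z\|)$. Split $\mathbf z=\mathbf z_++\mathbf z_-$ according to the eigenvalues outside and inside a circle as above. In suitable norms, and for some $\eta>0$,

$$\|\Psi\mathbf z_+\|\ge(\lambda+\eta)\|\mathbf z_+\|,\qquad\|\Psi\mathbf z_-\|\le(\lambda-\eta)\|\mathbf z_-\|.$$

Within a small fixed ball, the period map therefore preserves the cone $\|\mathbf z_-\|\le\|\mathbf z_+\|$, and on this cone it multiplies $\|\mathbf z_+\|$ by at least $\lambda$.

The linear orbit of $\mathbf c$ enters the interior of the cone after finitely many periods. By differentiability, so does the nonlinear orbit from $\mathbf x^\star+t\mathbf e^0$, for all small $t>0$. That orbit must then leave the ball. ∎

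### D. Proof of Theorem 3

Put $e_j^k=x_j^k-x_j^\star$ and define

$$g_j(e)=\nabla f_j(x_j^\star+e)-\nabla f_j(x_j^\star),\quad\bar g=\frac1n\sum_jg_j,\quad b_j=\sum_l\Theta_{jl}g_l,\quad\psi_j=\sum_lZ_{jl}b_l.$$

All these maps vanish at $0$. The first three are $L$-Lipschitz, and $\psi_j$ is $NL$-Lipschitz. They satisfy the Poisson equation

$$\psi_j-\sum_lw_{jl}\psi_l=b_j-\bar g.\tag{11}$$

Let $\epsilon=\alpha NL$. By (3), $\epsilon\le1/80$ and $\epsilon^2\le\alpha N\mu/80$.

**Step 1: tracing an iterate backwards.** Fix $i$ and $k$. Let $i_0=i,i_1,\dots$ be a Markov chain with transition matrix $W$, and let $\mathbb E_t$ denote expectation given $i_0,\dots,i_t$. Put $k_0=k$. If node $i_t$ has an update before iteration $k_t$, let $l<k_t$ be the last one and put $k_{t+1}=s^l_{i_ti_{t+1}}$. Let $t_*$ be the first $t$ for which no such update exists. This is a stopping time, and the definition of depth gives $m_i^k\le t_*\le k$.

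Put $X_t=e_{i_t}^{k_t}$ for $t\le t_*$, so that $\|X_{t_*}\|\le\|\mathbf e^0\|_\infty^b$. For $t\ge t_*$, let $X_{t+1}$ solve $X_{t+1}-\alpha b_{i_t}(X_{t+1})=X_t$. Since $\alpha L<1$, the solution exists, is unique, and satisfies $\|X_{t+1}\|\le\|X_t\|/(1-\alpha L)$.

By (5) for $t<t_*$, and by construction for $t\ge t_*$,

$$X_{t+1}=X_t+U_t+\Delta_t,\qquad U_t=\alpha\,\mathbb E_t\big[\theta_{i_ti_{t+1}}g_{i_{t+1}}(X_{t+1})\big],\qquad\mathbb E_t\Delta_t=0.$$

Define $Y_t=X_t+\alpha\psi_{i_t}(X_t)$. Then $\|Y_t-X_t\|\le\epsilon\|X_t\|$.

**Step 2: growth over $N$ steps.** We show that, for every $t$,

$$\mathbb E_t\|Y_{t+N}\|^2\ge\|Y_t\|^2+\tfrac12\alpha N\mu\|X_t\|^2.\tag{12}$$

Condition on the history and relabel the starting time as $0$. All sums over $t$ in this step run over $0\le t<N$. Write $\|V\|_2=(\mathbb E\|V\|^2)^{1/2}$, and put

$$x=X_0,\quad a=\|x\|,\quad\Xi=\sum_t\Delta_t,\quad v=\|\Xi\|_2,\quad s=\max_{0\le t\le N}\|X_t-x\|_2.$$

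Orthogonality of martingale differences gives $v^2=\sum_t\|\Delta_t\|_2^2$.

Let $\Gamma_t=U_t-\alpha b_{i_t}(x)$. The conditional mean of $\theta_{i_ti_{t+1}}$ is $1$, and its conditional second moment is at most $\omega$. Writing $X_{t+1}-x=(\mathbb E_tX_{t+1}-x)+\Delta_t$, we get

$$\|\Gamma_t\|\le\alpha L\Big(\|\mathbb E_tX_{t+1}-x\|+\big(\omega\,\mathbb E_t\|\Delta_t\|^2\big)^{1/2}\Big).$$

The Cauchy–Schwarz inequality and $\omega\le N$ now give

$$\sum_t\|\Gamma_t\|_2\le\epsilon(s+v),\qquad\sum_t\|U_t\|_2\le\epsilon(a+s+v).\tag{13}$$

Consequently $s\le v+\epsilon(a+s+v)$. Since $\epsilon\le1/80$, this implies

$$\chi:=2s+v\le3.1v+2.1\epsilon a.\tag{14}$$

We bound the mean and the variance of $Y_N$ separately. Telescoping (11) yields

$$\sum_t\mathbb E\,b_{i_t}(x)=N\bar g(x)+\psi_{i_0}(x)-\mathbb E\,\psi_{i_N}(x).$$

Hence $\mathbb EY_N=Y_0+\alpha N\bar g(x)+\xi$, where

$$\xi=\sum_t\mathbb E\,\Gamma_t+\alpha\,\mathbb E\big[\psi_{i_N}(X_N)-\psi_{i_N}(x)\big],\qquad\|\xi\|\le\epsilon\chi.$$

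Using (4), $\|Y_0-x\|\le\epsilon a$, and $\|\alpha N\bar g(x)\|\le\epsilon a$, we obtain

$$\|\mathbb EY_N\|^2\ge\|Y_0\|^2+\alpha N\mu a^2-2\epsilon^2a^2-2\epsilon(1+\epsilon)a\chi.$$

Next, $Y_N=x+\Xi+V$ with $V=\sum_tU_t+\alpha\psi_{i_N}(X_N)$. By (13), $\|V\|_2\le\epsilon(2a+\chi)$. Since $\mathbb E\,\Xi=0$,

$$\mathbb E\|Y_N-\mathbb EY_N\|^2\ge v^2-2\epsilon v(2a+\chi).$$

Adding the two bounds and inserting (14) gives

$$\begin{aligned}\mathbb E\|Y_N\|^2-\|Y_0\|^2&\ge\alpha N\mu a^2+0.9v^2-10.5\epsilon av-7\epsilon^2a^2\\&\ge(\alpha N\mu-40\epsilon^2)a^2,\end{aligned}$$

where the second line minimizes over $v$. As $40\epsilon^2\le\alpha N\mu/2$, this proves (12).

**Step 3: optional stopping.** Since $\alpha N\mu\le\epsilon\le1/80$,

$$1+\frac{\alpha N\mu}{2(1+\epsilon)^2}\ge\exp(0.4\alpha N\mu).$$

So (12) shows that $\exp(-0.4\alpha\mu t)\|Y_t\|^2$ is a submartingale along $t=0,N,2N,\dots$. Stop it at the bounded stopping time $\hat t=N\lceil t_*/N\rceil$. We have $\hat t\ge m_i^k$ and

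$$\|X_{\hat t}\|\le(1-\alpha L)^{-N}\|\mathbf e^0\|_\infty^b\le\frac{\|\mathbf e^0\|_\infty^b}{1-\epsilon}.$$

Therefore

$$\|e_i^k\|\le\frac{\|Y_0\|}{1-\epsilon}\le\frac{1+\epsilon}{(1-\epsilon)^2}\exp\Big(-\frac{\alpha\mu}5m_i^k\Big)\|\mathbf e^0\|_\infty^b,$$

and the prefactor is below $1.1$. Any fixed point generates a constant synchronous run, so this bound forces it to equal $\mathbf x^\star$. ∎

### E. Proof of Proposition 1

Put $a=1-\alpha\mu$ and $b=\alpha\sigma$.

*Part 1.* Here $Z=(I-\Pi)/p$, so $\tau=3/(2p)=N_0$. Also $p\le1/2$ and $\omega\le8/5$, so $N=N_0$. Since $R_j^2=I$ and $\sum_jR_j=0$, the vectors with $x_j=u+R_jv$ form an invariant subspace of $\mathrm T$. On $(u,v)$, DGD and DGD-ATC act by

$$\begin{pmatrix}a&-b\\-b&a-p\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}a&-b\\-(1-p)b&(1-p)a\end{pmatrix}.$$

At $1$, their characteristic polynomials equal $\alpha\mu p-c\,\alpha^2(\sigma^2-\mu^2)$, with $c=1$ and $c=1-p$, respectively. As $\sigma^2-\mu^2\ge L^2/2$, both values are nonpositive when $\alpha\ge4\mu p/L^2=6\mu/(NL^2)$. There is then a real eigenvalue of at least $1$, so $\alpha$ is not safe.

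*Part 2.* The synchronous method reaches consensus in one step and is then multiplied by $a$ at each step. This proves the first claim.

For a unit vector $u$, the numbers $c_j=u^TR_ju$ satisfy $c_1^2+c_2^2=1$, and $\|(aI-bR_j)u\|^2=a^2+b^2-2abc_j$. Pairing $R_j$ with $-R_j$ gives

$$(\mathcal Rh^\circ)_i(u)=\frac{\varphi(c_1^2)+\varphi(c_2^2)}2,\qquad\varphi(y)=\sqrt{\frac{a^2+b^2+\sqrt{(a^2+b^2)^2-4a^2b^2y}}2}.$$

On $[0,1]$, the function $\varphi$ is concave and nonincreasing, with $\varphi(0)=\sqrt{a^2+b^2}$ and $\varphi(1)=\max\{|a|,b\}\ge a$. So $\frac12(\varphi(0)+\varphi(1))h^\circ\le\mathcal Rh^\circ\le\varphi(0)h^\circ$. Iterating gives

$$\tfrac12\big(\sqrt{a^2+b^2}+a\big)\le\gamma\le\sqrt{a^2+b^2}.$$

The upper bound is below $1$ when $\alpha<2\mu/(\mu^2+\sigma^2)$. If $\alpha>4\mu/\sigma^2$, then $a^2+b^2>(1+\alpha\mu)^2$, and the lower bound exceeds $1$.

Finally, $L\ge6\mu$ implies $1/L>4\mu/\sigma^2$. For $\alpha=1/L$, we have $\rho(A)=a<1$ and $\|A_{ii}\|\le1/2$, so part 2 of Theorem 2 applies. ∎
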